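\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\card}{\mathsf{card}}
\newcommand{\cx}{\mathsf{x}}
\newcommand{\cy}{\mathsf{y}}
\newcommand{\cz}{\mathsf{z}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\DeclareMathOperator{\subf}{Sf}
\DeclareMathOperator{\rf}{Rf}
\DeclareMathOperator{\tp}{tp}

\title{Modal Mu-Calculus with Three Persistent Clocks\\ Captures Bisimulation-Invariant Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

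\begin{document}
\maketitle

\begin{abstract}
We study evaluation games for the modal mu-calculus in which the fixed point operators share a few clocks that are never reset. These games extend the simple bounded semantics of Hella, Kuusisto and R\"onnholm. We prove that on finite models, three clocks with polynomial initial values, not all owned by the same player, capture bisimulation-invariant polynomial time. Thus the tuples of states in Otto's characterisation of this class can be replaced by three decreasing numbers. The result is optimal: two clocks, or any number of clocks owned by one player, fail for all finite initial values that depend only on the sentence and the size of the model. We also show that a bisimulation-invariant class of finite models has polynomial-size Boolean circuits if and only if it is defined, on models with at most $m$ states, by modal formulae whose number of distinct subformulae is polynomial in $m$. Finally, parity games are solvable in polynomial time if and only if the standard mu-calculus translates in polynomial time into the three-clock logic with a fixed polynomial clock bound.
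\end{abstract}

\section{Introduction}

The modal $\mu$-calculus \cite{Kozen} is usually evaluated by means of fixed points or parity games. Hella, Kuusisto and R\"onnholm \cite{HKR} gave it a game-theoretic semantics (GTS) in which all plays are finite. In their games each fixed point formula has a clock. One of the players must lower this clock whenever the formula is unfolded, and the clocks of the inner formulae are then reset. Sufficiently large clock values give the standard semantics. The same paper considers a \emph{simple} variant, with one clock for each player and no resets, and shows that it has PTime model checking for polynomial initial values. It proposes a general study of clocking patterns, and it leaves open how much such tractable variants can express.

\paragraph{The contributions of this article.}

We consider games with $a$ clocks for the verifier and $b$ clocks for the falsifier. Each fixed point operator is assigned to one of the clocks, and that clock is lowered on every visit to the operator. Clocks are never reset, and we call them \emph{persistent}. All models and all clock values in this article are finite.

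If the clocks start from a polynomial value, and this value is determined by the bisimulation quotient of the model and the sentence, then every definable class is bisimulation-invariant and in PTime. Our main result is the converse for $(a,b)=(2,1)$: \emph{every bisimulation-invariant class in PTime is defined by a sentence with three persistent clocks} (Theorem~\ref{thm:main}). The sentence is correct for every initial value above a polynomial threshold, so no information is hidden in that value. The construction is also uniform. Every bisimulation-invariant logic with PTime combined model checking translates into the three-clock logic in polynomial time.

We then show that the third clock is needed. With one clock for each player, no sentence can test whether two successors of a state are bisimilar, whatever finite function of the model size is used as the initial value (Theorem~\ref{thm:lower}). This applies in particular to the simple semantics of \cite{HKR}. The same failure occurs when all clocks belong to one player. Hence the pattern $(a,b)$ captures bisimulation-invariant PTime exactly when $a,b\geq1$ and $a+b\geq3$.

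One step of the proof concerns basic modal logic only. We construct modal formulae, of polynomial size when written as circuits, whose truth values at a state spell out the bisimulation quotient of the model below that state (Theorem~\ref{thm:read}). Consequently, modal circuits and Boolean circuits have polynomially related sizes for all bisimulation-invariant classes.

\paragraph{Further motivation.}

Otto \cite{Otto} captured bisimulation-invariant PTime by the higher-dimensional $\mu$-calculus, whose evaluation games move several pebbles in the model. The additional pebbles are used to compare states, to order the quotient, and to address the tape of a Turing machine. Our games have a single pebble, which only moves forward, and three numbers, which only decrease. No rule compares two states or two clocks. It may therefore be surprising that nothing is lost. The additional power comes from the absence of resets: the two players can \emph{race} their clocks against each other.

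The results also show that clocks are a complete method for making the $\mu$-calculus tractable. Parity games are in PTime if and only if the standard semantics can be translated efficiently into games with three polynomially bounded clocks (Corollary~\ref{cor:parity}). In contrast, reductions of parity games to safety games by separating automata, which include the reduction in \cite{BJW}, are subject to an unconditional quasi-polynomial lower bound \cite{Czerwinski}.

\paragraph{Remarks on earlier work.}

Otto's theorem has been extended to larger complexity classes by adding higher-order functions to the higher-dimensional calculus \cite{LL,BKL}. Kuusisto \cite{Kuusisto} uses counters that are lowered on every visit to an operator to capture PSpace and larger classes. His logic is based on first-order logic and can modify relations during the play. The countdown $\mu$-calculus \cite{KK} develops the resetting clocks of \cite{HKR}. The relation between modal recursion and circuits is studied, in the setting of distributed computing, in \cite{AHHK}. Corollary~\ref{cor:circuits} can be seen as a size-preserving analogue of the theorem of van Benthem and Rosen \cite{Rosen}.

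The closest precedent for Section~\ref{sec:read} is the theorem of Rosenbluth and Grohe \cite{RG} that recurrent graph neural networks with sum aggregation compute all computable functions invariant under colour refinement, with polynomial overhead. We follow their plan: each state builds a compressed view of the model (see also \cite{Tani}), and a model is reconstructed from that view. To transmit views through the modality $\Diamond$, we use the superimposed codes of Kautz and Singleton \cite{KS}. Such codes serve a similar purpose in beeping networks \cite{Davies}. Checking a computation table backwards by a game goes back to \cite{CKS}. The lower bound uses the theory of min-max functions \cite{Gunawardena}, through results on mean payoff games \cite{EM,ZP} and nonexpansive maps \cite{Sine}.

\section{Preliminaries}

\subsection{Syntax}

Formulae of the modal $\mu$-calculus are built from literals $p$, $\neg p$ and label symbols $X$ by means of $\vee$, $\wedge$, $\Diamond$, $\Box$, $\mu X$ and $\nu X$. We use $\top$ and $\bot$ as abbreviations for $p\vee\neg p$ and $p\wedge\neg p$. A \emph{sentence} has no free label symbols. We write $\subf(\varphi)$ for the set of nodes of the syntax tree of $\varphi$, with literals as leaves, and $|\varphi|$ for their number. For an occurrence of $X$ in a sentence, the \emph{reference formula} $\rf(X)$ is the subformula $\mu X\psi$ or $\nu X\psi$ that binds it. The symbol $\vDash$ denotes the standard semantics.

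\subsection{Models and Bisimulation}

A Kripke model $\M=(W,R,V)$ is always finite and has a finite nonempty vocabulary. We write $V(v)$ for the tuple of truth values of the proposition symbols at $v$. The \emph{types} of a state are defined by
\[
\tp_0(v):=V(v),\qquad \tp_{t+1}(v):=\bigl(V(v),\{\tp_t(v')\mid vRv'\}\bigr).
\]
In a model with at most $m$ states, two states are bisimilar if and only if they agree on $\tp_{m-1}$, since the partitions given by $\tp_0,\tp_1,\dots$ can be properly refined at most $m-1$ times. The \emph{quotient} of a pointed model $(\M,w)$ consists of the bisimilarity classes of the states reachable from $w$. We let $\|\M,w\|$ be the number of these classes. It is computable in polynomial time and is at most $\card(\M)$.

A \emph{parametrised class} is a set $\K$ of triples $(\M,w,u)$, where $u$ is a nonempty binary string and $\M$ has the vocabulary $p_1,\dots,p_{|u|}$. It is \emph{bisimulation-invariant} if, for each fixed $u$, it is closed under bisimilarity. The typical example is the model checking problem of a logic, with $u$ coding a sentence. An ordinary class of pointed models is the special case with a single parameter $u$.

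\subsection{Modal Circuits}

A \emph{modal circuit} is a circuit with input gates $p_j$ and $\bot$ and with internal gates $\neg$, $\wedge$ and $\Diamond$. It is a formula of basic modal logic in which equal subformulae are shared, so each gate has a truth value at each state. We allow several output gates. We will freely use the fact that a polynomial-time function has Boolean circuits that can be constructed in polynomial time.

The \emph{code} of a pointed model with states $1,\dots,m$ and distinguished state $1$ consists of its adjacency matrix and its valuation table. Boolean circuits read models through these codes.

\section{Game-Theoretic Semantics with Persistent Clocks}

\subsection{Evaluation Games}

A \emph{pattern} is a pair $(a,b)$ of natural numbers. It specifies a set $C$ of clocks, of which $a$ are owned by \emph{Eloise} and $b$ by \emph{Abelard}. An \emph{$(a,b)$-sentence} is a sentence in which each operator $\mu X$ carries one of Eloise's clocks as a subscript, and each operator $\nu X$ carries one of Abelard's. Different operators may carry the same clock.

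\begin{definition}\label{def:game}
Let $\varphi$ be an $(a,b)$-sentence and $\M$ a model. The positions of the \emph{evaluation game} are the triples $(v,\psi,c)$, where $v\in W$, $\psi\in\subf(\varphi)$, and $c:C\to\N$ is a \emph{clock mapping}. The rules are as follows.
\begin{itemize}
\item If $\psi$ is a literal, Eloise wins if it is true at $v$, and Abelard wins otherwise.
\item Eloise chooses a disjunct of a disjunction, and Abelard chooses a conjunct of a conjunction.
\item If $\psi$ is $\Diamond\theta$ (respectively $\Box\theta$), Eloise (respectively Abelard) chooses a successor $v'$ of $v$, and the next position is $(v',\theta,c)$.
\item If $\psi$ is $\mu_{\cx}X\theta$ or $\nu_{\cx}X\theta$, the owner of the clock $\cx$ chooses $\gamma<c(\cx)$, and the next position is $(v,\theta,c[\gamma/\cx])$.
\item If $\psi$ is a label symbol $X$, the next position is $(v,\rf(X),c)$.
\end{itemize}
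A player who cannot make a required choice loses. We let $[\psi]_c$ be the set of states $v$ such that Eloise has a winning strategy from $(v,\psi,c)$. For $\Gamma\in\N$, we write $\M,w\Vdash_\Gamma\varphi$ if $w\in[\varphi]_c$, where $c$ gives every clock the value $\Gamma$.
\end{definition}

As in the $\Gamma$-bounded games of \cite{HKR}, a clock is lowered also on the first visit to an operator. As in the simple games of \cite{HKR}, clocks are shared and never reset. A play cannot return to a subformula without lowering a clock. Thus all plays are finite, and we can argue by induction on pairs $(\psi,c)$ along the moves of the game.

Let $c\preceq c'$ mean that $c\leq c'$ on Eloise's clocks and $c\geq c'$ on Abelard's. If $c(\cx)>0$, let $c-\cx$ be the result of lowering $\cx$ by one.

\begin{proposition}\label{prop:rec}
If $c\preceq c'$, then $[\psi]_c\subseteq[\psi]_{c'}$. Moreover,
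\[
[\mu_{\cx}X\theta]_c=\begin{cases}\emptyset&\text{if }c(\cx)=0,\\ [\theta]_{c-\cx}&\text{otherwise,}\end{cases}
\qquad
[\nu_{\cz}X\theta]_c=\begin{cases}W&\text{if }c(\cz)=0,\\ [\theta]_{c-\cz}&\text{otherwise.}\end{cases}
\]
\end{proposition}

\begin{proof}
By the rules, $[\mu_{\cx}X\theta]_c=\bigcup_{\gamma<c(\cx)}[\theta]_{c[\gamma/\cx]}$ and $[\nu_{\cz}X\theta]_c=\bigcap_{\gamma<c(\cz)}[\theta]_{c[\gamma/\cz]}$. Also $[X]_c=[\rf(X)]_c$, and the other connectives have their usual meaning. Monotonicity follows by induction. It shows that the union and the intersection are both equal to their last term, if there is one.
\end{proof}

We may therefore assume that clocks are always lowered by one. Exchanging the roles of the players turns an $(a,b)$-sentence into a $(b,a)$-sentence of the same length. Since the games are finite, this \emph{dual} sentence defines the complement, for every $\Gamma$.

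\begin{example}\label{ex:race}
Let $\cy$ belong to Eloise and $\cz$ to Abelard, and consider $\nu_{\cz}X\,\mu_{\cy}Y\,\mu_{\cy}Y'\,X$. The players have no choices. In each loop Abelard pays one unit and then Eloise pays two. Hence Eloise wins if and only if $c(\cy)\geq2c(\cz)$. The race compares the two clocks. If $\cy$ were reset on each return to $X$, no such comparison would take place.
\end{example}

For $k\in\N$, define
\[
f_k(\M,w,\varphi):=\|\M,w\|^k\cdot|\varphi|,
\]
and write $\M,w\Vdash_{f_k}\varphi$ if $\M,w\Vdash_\Gamma\varphi$ holds for $\Gamma=f_k(\M,w,\varphi)$. A class of pointed models is \emph{definable with the pattern $(a,b)$} if it equals $\{(\M,w)\mid\M,w\Vdash_{f_k}\varphi\}$ for some $k$ and some $(a,b)$-sentence $\varphi$.

\begin{proposition}\label{prop:upper}
For fixed $a$, $b$ and $k$, the relation $\M,w\Vdash_{f_k}\varphi$ is bisimulation-invariant and decidable in time polynomial in the size of $\M$ and $\varphi$.
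\end{proposition}

\begin{proof}
The number $\|\M,w\|$ is bisimulation-invariant, and by induction so is membership in $[\psi]_c$. The game is acyclic and has at most $\card(\M)\cdot|\varphi|\cdot(\Gamma+1)^{a+b}$ relevant positions, so backward induction solves it in polynomial time.
\end{proof}

\subsection{Systems of Equations}

It will be convenient to write sentences as systems of equations. We use each clock $\cx$ as a prefix operator, which is evaluated as in Proposition~\ref{prop:rec}. Thus $[\cx\theta]_c=[\theta]_{c-\cx}$ if $c(\cx)>0$, and the owner of $\cx$ loses if $c(\cx)=0$.

A \emph{system} is a finite set of equations $Q=\theta_Q$, one for each of its variables. The right-hand sides are built from variables and $(a,b)$-sentences by means of $\vee$, $\wedge$, $\Diamond$, $\Box$ and clocks. We require that every cycle of dependencies passes through a clock. The equations $[Q]_c=[\theta_Q]_c$ then determine all the sets $[Q]_c$.

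\begin{lemma}\label{lem:unfold}
For every variable $Q$ of a system there is an $(a,b)$-sentence $\varphi$ such that $[\varphi]_c=[Q]_c$ for all models and all $c$. It is obtained by substituting the sentences occurring in the system into a formula that depends only on the rest of the system.
\end{lemma}

\begin{proof}
View the system as a finite graph by identifying each variable with the root of its right-hand side. The sentences are treated as leaves. Unravel this graph from $Q$, and cut a branch as soon as a node $n$ labelled by a clock occurs on it for the second time. Every cycle contains such a node, so the resulting tree is finite. If $n$ is labelled by $\cx$, replace its first occurrence on a branch by $\mu_{\cx}X_n$ or $\nu_{\cx}X_n$, according to the owner of $\cx$. Replace its second occurrence by $X_n$. By Proposition~\ref{prop:rec}, each subformula satisfies the same recurrence as the node it comes from. The claim follows by induction.
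\end{proof}

\begin{example}\label{ex:simple}
In the simple games of \cite{HKR}, Eloise has one clock $\cx$ and Abelard one clock $\cz$, and a clock is lowered only on returning from a label symbol. Given a sentence with distinct bound labels, introduce a variable $Q_X$ for the body of each subformula $\mu X\psi$ or $\nu X\psi$. Replace that subformula by $Q_X$, and replace the label symbol $X$ by $\cx Q_X$ or $\cz Q_X$, respectively. This system describes the simple game. By Lemma~\ref{lem:unfold}, the simple semantics with finite clock values is included in the pattern $(1,1)$.
\end{example}

\section{Reading a Model with Modal Circuits}\label{sec:read}

The operator $\Diamond$ tells a state only whether a bit is $1$ at some successor. We first show that this suffices for recovering whole strings from the successors, although the successors have no names.

\begin{lemma}\label{lem:transmit}
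Let $m,L\geq1$, and let $g_1,\dots,g_L$ be gates of a modal circuit. Write $\sigma(v)\in\{0,1\}^L$ for their values at a state $v$. In time polynomial in $m$ and $L$, one can add gates that compute a list of strings, each with a validity flag, such that in every model with at most $m$ states the set of valid strings at $v$ is $\{\sigma(v')\mid vRv'\}$.
\end{lemma}

\begin{proof}
Choose a prime $q$ with $mL<q\leq2mL$. Associate with $\sigma\in\{0,1\}^L$ the polynomial $P_\sigma(\xi)=\sum_j\sigma_j\xi^{j-1}$ over $\mathbb{F}_q$. For each $(\alpha,\beta)\in\mathbb{F}_q^2$, add a Boolean circuit $H_{\alpha,\beta}$ that is true at $v$ if and only if $P_{\sigma(v)}(\alpha)=\beta$. The list has one entry for each pair $(\alpha,\beta)$. Its $j$th bit is $\Diamond(H_{\alpha,\beta}\wedge g_j)$. The entry is valid if, for every $j$, exactly one of
\[
\Diamond(H_{\alpha,\beta}\wedge g_j)\quad\text{and}\quad\Diamond(H_{\alpha,\beta}\wedge\neg g_j)
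\]
is true. So the entry is valid precisely when some successor satisfies $H_{\alpha,\beta}$ and all such successors carry the same string. In that case the entry equals this string.

Conversely, let $vRv'$. If $\sigma\neq\sigma(v')$, then $P_\sigma$ and $P_{\sigma(v')}$ agree on at most $L-1$ points. At most $m-1$ such strings $\sigma$ occur in the model, and $(m-1)(L-1)<q$. Hence there is a point $\alpha$ at which $P_{\sigma(v')}$ differs from all of their polynomials. The entry $(\alpha,P_{\sigma(v')}(\alpha))$ is valid at $v$ and equals $\sigma(v')$.
\end{proof}

\begin{theorem}\label{thm:read}
Given $m$ and $\ell$, one can construct, in time polynomial in $m$ and $\ell$, a modal circuit over $p_1,\dots,p_\ell$ with the following property. Whenever $\|\M,w\|\leq m$, its output at $w$ is the code of a pointed model with $m$ states that is bisimilar to $(\M,w)$.
\end{theorem}

\begin{proof}
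Modal circuits are bisimulation-invariant, so we may assume that $\card(\M)\leq m$.

The \emph{diagram} of $\tp_t(v)$ is the following acyclic model with levels $t,\dots,0$. Level $t$ consists of $\tp_t(v)$. The children of a type on a positive level are the members of its second component, and these form the next level. Each node has the valuation recorded in it. Level $j$ thus consists of the types $\tp_j(v')$ of the states $v'$ reachable from $v$ in exactly $t-j$ steps. In particular, it has at most $m$ nodes.

Starting from level $0$, order each level lexicographically by the valuation and by the characteristic vector of the set of children. Listing the ordered levels gives a string $\sigma_t(v)$ that depends only on $\tp_t(v)$ and describes its diagram. For $t\leq2m-1$ we pad these strings to a common length $L$, polynomial in $m$ and $\ell$.

The string $\sigma_0(v)$ is computed from $V(v)$. The string $\sigma_{t+1}(v)$ is computed in polynomial time from $V(v)$ and any list of the strings $\sigma_t(v')$ with $vRv'$. To do this, take the union of the diagrams, identify nodes with equal valuations and equal sets of children from level $0$ upwards, add a new top node, and sort. Alternating Boolean circuits for this function with Lemma~\ref{lem:transmit}, we obtain a modal circuit that computes $\sigma_{2m-1}(v)$ at every state $v$. Each of the $2m-1$ stages adds polynomially many gates.

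It remains to compute the quotient of $(\M,w)$ from the diagram of $\tp_{2m-1}(w)$. Suppose that $j\geq m-1$ and that $\tp_j(v)$ is a node. As a state of the diagram, this node has the same type $\tp_{m-1}$ as $v$ has in $\M$. Therefore $m-1$ rounds of partition refinement in the diagram determine which nodes on the levels $j\geq m-1$ come from bisimilar states of $\M$. Every state reachable from $w$ is reachable in at most $m-1$ steps. It therefore gives a node on some level $j\geq m$, and the children of that node come exactly from its successors. The classes of nodes on the levels $j\geq m-1$, with the edges leaving the levels $j\geq m$, thus form the quotient of $(\M,w)$.

Add isolated states until there are $m$ states, and give the class of the top node the number $1$. This computation takes polynomial time, so one more Boolean circuit performs it.
\end{proof}

\begin{corollary}\label{cor:circuits}\leavevmode
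\begin{enumerate}
\item Let $\K$ be a bisimulation-invariant parametrised class in PTime. From $u$ and $m$ one can construct, in time polynomial in $|u|$ and $m$, a modal circuit $\theta_{u,m}$ such that whenever $\|\M,w\|\leq m$,
\[
\M,w\vDash\theta_{u,m}\quad\text{iff}\quad(\M,w,u)\in\K.
\]
\item A bisimulation-invariant class of pointed models has polynomial-size Boolean circuits if and only if, for each $m$, it is defined on the models with at most $m$ states by a modal circuit of size polynomial in $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Feed the output of the circuit of Theorem~\ref{thm:read} into a Boolean circuit that decides the class on codes of models with $m$ states. This proves (1) and one direction of (2). For the other direction, one modal gate is evaluated at all $m$ states by $O(m^2)$ Boolean gates.
\end{proof}

\section{Capturing PTime with Three Clocks}

In this section Eloise owns the clocks $\cx$ and $\cy$, and Abelard owns $\cz$. We show that a single sentence can construct and evaluate all the circuits of Corollary~\ref{cor:circuits}(1).

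\subsection{Two Counters from Three Clocks}

Truth is monotone in each clock, which seems to prevent storing exact information in the clocks. We avoid the problem by using only clock mappings that are pairwise incomparable under $\preceq$. For $i,j\in\N$, let $\langle i,j\rangle$ be the mapping
\[
\cx\mapsto2i,\qquad\cy\mapsto2j,\qquad\cz\mapsto i+j.
\]
Define $\opA\theta:=\cx\cx\cz\theta$ and $\opB\theta:=\cy\cy\cz\theta$, and let
\[
E_{\opA}:=\nu_{\cz}X\,\mu_{\cy}Y\,\mu_{\cy}Y'\,X,\qquad E_{\opB}:=\nu_{\cz}X\,\mu_{\cx}Y\,\mu_{\cx}Y'\,X.
\]

\begin{lemma}\label{lem:grid}
The set $[\opA\theta]_{\langle i,j\rangle}$ is empty if $i=0$ and equals $[\theta]_{\langle i-1,j\rangle}$ otherwise. The sentence $E_{\opA}$ holds at $\langle i,j\rangle$ if and only if $i=0$. The symmetric claims hold for $\opB$, $E_{\opB}$ and $j$.
\end{lemma}

\begin{proof}
If $i=0$, Eloise cannot lower $\cx$. Otherwise all three clock operators can be passed, and they lead to $\langle i-1,j\rangle$. By Example~\ref{ex:race}, $E_{\opA}$ holds if and only if $2j\geq2(i+j)$.
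\end{proof}

\subsection{Oblivious Machines}

An \emph{oblivious machine} is a deterministic Turing machine that never halts. It has one tape with cells $0,1,2,\dots$, and cell $0$ carries an end marker. In addition, each cell holds a \emph{data bit}, and the head carries a bit $r$. A transition that does not move the head may execute one of the instructions
\[
r:=0,\qquad r:=d,\qquad d:=r,\qquad r:=\neg r,\qquad r:=r\wedge d,\qquad r:=\Diamond r,
\]
where $d$ is the data bit of the scanned cell. The choice of the transition never depends on $r$ or on the data bits.

To run the machine on a model $\M$ and a string $u$ of length $\ell$, we place one copy of it at each state. Initially the head is in cell $0$ and the string $u$ is in the cells $1,\dots,\ell$. The data bit of cell $s$, for $1\leq s\leq\ell$, is the truth value of $p_s$ at the state in question. All other data bits and $r$ are $0$. The copies run synchronously, and they differ only in their data bits and in $r$. The instruction $r:=\Diamond r$ sets $r$ to $1$ at a state if and only if $r$ was $1$ at some successor.

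\begin{lemma}\label{lem:machine}
For each oblivious machine there is a polynomial-time map $u\mapsto\psi_u$ to $(2,1)$-sentences such that the following holds for all $\M$, $w$ and $\Gamma\in\N$. We have $\M,w\Vdash_\Gamma\psi_u$ if and only if, after $\lfloor\Gamma/2\rfloor$ steps on $\M$ and $u$, the data bit of cell $0$ in the copy at $w$ is $1$.
\end{lemma}

\begin{proof}
The \emph{content} of a cell consists of its symbol and its data bit and, if the head is there, the control state and $r$. Let $\Delta$ be the finite set of contents, and let $\Delta_1$ consist of the contents that include the head with $r=1$. There is a function $\rho$ such that the next content of a cell is $\rho(\alpha,\beta,\gamma,e)$. Here $\alpha,\beta,\gamma$ are the contents of the left neighbour, the cell itself and the right neighbour. The bit $e$ is $1$ if and only if the same cell has a content in $\Delta_1$ at some successor state. This accounts for the instruction $r:=\Diamond r$ because all the heads are in the same cell. If $\beta$ contains the end marker, we let $\rho$ be independent of $\alpha$.

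We represent cell $s$ at time $t$ by the clock mapping $\langle t+s,t\rangle$. We will define variables $Q_\delta$, for $\delta\in\Delta$, such that
\begin{equation}\label{eq:table}
v\in[Q_\delta]_{\langle t+s,t\rangle}\quad\text{iff}\quad\text{cell $s$ of the copy at $v$ has content $\delta$ at time $t$.}
\end{equation}

For each $s\leq\ell+1$ there is a formula $\lambda_{s,\delta}\in\{\top,\bot,p_s,\neg p_s\}$ stating that the initial content of cell $s$ is $\delta$. All cells beyond $\ell$ have the same initial content. Put
\[
I_\delta:=\bigvee_{s=0}^{\ell}\bigl(\opA^sE_{\opA}\wedge\lambda_{s,\delta}\bigr)\ \vee\ \bigl(\opA^{\ell+1}\top\wedge\lambda_{\ell+1,\delta}\bigr).
\]
Writing the clock operators as vacuous fixed point operators makes $I_\delta$ a sentence of length $O(\ell^2)$. By Lemma~\ref{lem:grid}, it holds at $\langle s,0\rangle$ exactly when the initial content of cell $s$ is $\delta$.

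Let $L_{\alpha,\beta}$ be $\top$ if $\beta$ contains the end marker, and $\opB\opA\opA Q_\alpha$ otherwise. Let
\[
H_1:=\Diamond\bigvee_{\beta\in\Delta_1}\opB\opA Q_\beta,\qquad H_0:=\Box\bigvee_{\beta\notin\Delta_1}\opB\opA Q_\beta.
\]
The equation for $Q_\delta$ is
\[
Q_\delta=(E_{\opB}\wedge I_\delta)\ \vee\bigvee_{\rho(\alpha,\beta,\gamma,e)=\delta}\bigl(L_{\alpha,\beta}\wedge\opB\opA Q_\beta\wedge\opB Q_\gamma\wedge H_e\bigr).
\]
We prove (\ref{eq:table}) by induction on $t$. If $t=0$, then $E_{\opB}$ is true and every formula beginning with $\opB$ is false, so $Q_\delta$ agrees with $I_\delta$. If $t>0$, then $E_{\opB}$ is false. From $\langle t+s,t\rangle$, the prefixes $\opB$, $\opB\opA$ and, for $s>0$, $\opB\opA\opA$ lead to the mappings that represent the cells $s+1$, $s$ and $s-1$ at time $t-1$. By the induction hypothesis, the conjuncts are true exactly for the actual values of $\beta$, $\gamma$, $e$ and, if $s>0$, of $\alpha$. This gives (\ref{eq:table}).

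Let $O$ be the disjunction of the variables $Q_\delta$ for which $\delta$ has data bit $1$. If $\Gamma=2t$, the initial clock mapping is $\langle t,t\rangle$, which represents cell $0$ at time $t$. To cover odd values too, add the equations
\[
\mathit{Even}=\cz\bot\vee\cx\cy\cz\,\mathit{Odd},\qquad
\mathit{Odd}=\cx\cy\cz\,\mathit{Even},\qquad
S=(\mathit{Even}\wedge O)\vee(\mathit{Odd}\wedge\cx\cy\cz\,O).
\]
When all clocks have the value $\Gamma$, the variables $\mathit{Even}$ and $\mathit{Odd}$ express the parity of $\Gamma$, by induction on $\Gamma$. Hence $S$ evaluates $O$ at $\langle t,t\rangle$ for $t=\lfloor\Gamma/2\rfloor$.

Let $\psi_u$ be the sentence that Lemma~\ref{lem:unfold} gives for $S$. Only the sentences $I_\delta$ depend on $u$, so $\psi_u$ is computable in polynomial time.
\end{proof}

\subsection{The Capturing Theorem}

\begin{theorem}\label{thm:main}
Let $\K$ be a bisimulation-invariant parametrised class in PTime. There are $k\in\N$ and a polynomial-time map $u\mapsto\varphi_u$ to $(2,1)$-sentences such that for all finite pointed models $(\M,w)$ and all natural numbers $\Gamma\geq\|\M,w\|^k\cdot|\varphi_u|$,
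\[
\M,w\Vdash_\Gamma\varphi_u\quad\text{iff}\quad(\M,w,u)\in\K.
\]
\end{theorem}

\begin{proof}
Let $\ell=|u|$, and let $\theta_{u,m}$ be the circuits of Corollary~\ref{cor:circuits}(1). Consider an oblivious machine that works in rounds $m=1,2,3,\dots$. In round $m$ it first writes down a description of $\theta_{u,m}$. This is an ordinary computation that does not touch the data bits.

The machine then evaluates the gates in topological order, and it stores the value of the $j$th gate in the data bit of cell $\ell+j$. For each gate it walks to the cells that hold the arguments, combines them in $r$ by the appropriate instructions, and carries $r$ to the target cell. The values of the proposition symbols remain available in the cells $1,\dots,\ell$. All these movements are determined by the description of the circuit, so the machine is indeed oblivious. By induction on $j$, the bit stored in the copy at $v$ is the value of the $j$th gate at $v$. The last step of the round writes the value of the output gate to the data bit of cell $0$. No other step changes that bit.

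Round $m$ takes time polynomial in $m+\ell$. Hence there is a $k$ such that, for every $n\geq1$, the first $n$ rounds are completed within $(n+\ell)^k$ steps. Take the sentence $\psi_u$ of Lemma~\ref{lem:machine}, and add conjuncts $\top$ to obtain a sentence $\varphi_u$ with $|\varphi_u|\geq2(\ell+1)^k$.

Now let $n=\|\M,w\|$ and $\Gamma\geq n^k|\varphi_u|$. Then $\lfloor\Gamma/2\rfloor\geq n^k(\ell+1)^k\geq(n+\ell)^k$. So the last round completed within $\lfloor\Gamma/2\rfloor$ steps has an index $m\geq n$. By Lemma~\ref{lem:machine}, $\M,w\Vdash_\Gamma\varphi_u$ holds if and only if $\M,w\vDash\theta_{u,m}$. Since $m\geq n$, this is equivalent to $(\M,w,u)\in\K$.
\end{proof}

The theorem applies in particular to the bounds $\card(\M)^k\cdot|\varphi_u|$ of the kind used in \cite{HKR}. We use $\|\M,w\|$ in the definition of $f_k$ only to make \emph{every} sentence bisimulation-invariant. Together with Proposition~\ref{prop:upper}, we obtain the following.

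\begin{corollary}\label{cor:capture}
A class of finite pointed models is definable with the pattern $(2,1)$ if and only if it is bisimulation-invariant and in PTime.
\end{corollary}

By Otto's theorem \cite{Otto}, these are exactly the classes of finite pointed models definable in the higher-dimensional $\mu$-calculus. The parameter in Theorem~\ref{thm:main} also yields a statement about the standard semantics.

\begin{corollary}\label{cor:parity}
The following are equivalent.
\begin{enumerate}
\item Parity games are solvable in polynomial time.
\item For some $k$ there is a polynomial-time map $\psi\mapsto\psi^*$ from sentences of the $\mu$-calculus to $(2,1)$-sentences such that, on finite models, $\M,w\vDash\psi$ iff $\M,w\Vdash_{f_k}\psi^*$.
\item From a sentence $\psi$ and a number $m$ one can construct, in time polynomial in $|\psi|$ and $m$, a modal circuit equivalent to $\psi$ on the models with at most $m$ states.
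\end{enumerate}
\end{corollary}

\begin{proof}
Solving parity games is polynomial-time equivalent to model checking for the standard $\mu$-calculus \cite{EJS}. After renaming proposition symbols, this model checking problem is a bisimulation-invariant parametrised class. So (1) implies (2) by Theorem~\ref{thm:main}, and it implies (3) by Corollary~\ref{cor:circuits}. Conversely, (2) gives a polynomial-time model checking algorithm by Proposition~\ref{prop:upper}, and (3) gives one by evaluating the circuit.
\end{proof}

\section{The Limits of Two Clocks}

Fix an $(a,b)$-sentence $\varphi$, and let $D=|\varphi|$. The \emph{profile} of a state $v$ is the set of all pairs $(\psi,c)$ such that $v\in[\psi]_c$. By induction on $(\psi,c)$, the profile of $v$ is determined by $V(v)$ and the set of profiles of the successors of $v$.

In this section a \emph{tree} is a finite tree-shaped model in which all proposition symbols are false, and its profile is that of its root. Let $n_h$ be the number of trees of height at most $h$, up to bisimilarity. Then $n_0=1$ and $n_{h+1}=2^{n_h}$. We will show that, for the patterns not covered by the previous section, the number of profiles grows much more slowly.

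\subsection{Clocks of One Player}

\begin{lemma}\label{lem:onesided}
If $a=0$ or $b=0$, the trees of height at most $h$ have at most $2^{(h+2)^{O(1)}}$ profiles, where the constant depends on $\varphi$.
\end{lemma}

\begin{proof}
By duality we may assume that $b=0$. Suppose that Eloise wins from $(v,\psi,c)$, and take a winning strategy tree with the least number of nodes. No branch of it repeats a pair consisting of a state and a subformula. Otherwise we could replace the subtree at the first occurrence by the subtree at the second one, with the clock values raised by the difference. As all clocks are Eloise's, this would give a smaller winning strategy.

A play visits at most $h+1$ states, so it lowers clocks at most $D(h+1)$ times. Thus all clock values above $D(h+1)$ can be replaced by $D(h+1)$ without changing the winner. A profile is therefore determined by $D\cdot(D(h+1)+1)^a$ bits.
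\end{proof}

\subsection{One Clock for Each Player}

For the pattern $(1,1)$, races make arbitrarily large clock values relevant. We will show that profiles are nevertheless ultimately periodic.

A \emph{min-max map} is a map $\Psi:\mathbb{R}^d\to\mathbb{R}^d$ in which each coordinate is a minimum of maxima of terms $\xi_j+\kappa$, where the $\kappa$ are constants. Such a map is nonexpansive in the supremum norm. We use two published results.
\begin{itemize}
\item In a mean payoff game on a finite graph, from each starting vertex both players have optimal positional strategies \cite{EM}.
\item The minimal period of a periodic point of a map on $\mathbb{R}^d$ that is nonexpansive in the supremum norm is bounded by a function of $d$ alone \cite{Sine}.
\end{itemize}
The first estimate in the next proof is that of Zwick and Paterson \cite{ZP}.

\begin{lemma}\label{lem:minmax}
For each $d$ there are positive integers $q$ and $e$ with the following property. Let $\Psi$ be a min-max map on $\mathbb{R}^d$ and $\xi\in\mathbb{R}^d$. Suppose that the constants of $\Psi$ and the entries of $\xi$ are integers of absolute value at most $N$, where $N\geq1$. Then the vector $\Psi^{n+q}(\xi)-\Psi^n(\xi)$ is the same for all $n\geq(2N)^e$.
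\end{lemma}

\begin{proof}
Consider the following game. In a round that starts at $i$, the minimiser chooses one of the maxima in the $i$th coordinate of $\Psi$. The maximiser chooses a term $\xi_j+\kappa$ of it and receives $\kappa$, and the next round starts at $j$. Then $\Psi^n(\xi)_i$ is the value of the $n$-round game with terminal payoff $\xi$.

Let $\chi_i$ be the mean payoff value per round from $i$. It is the mean of a cycle of at most $d$ rounds, so $|\chi_i|\leq N$ and $d!\,\chi_i$ is an integer. Under an optimal positional strategy of the minimiser, every cycle reachable from $i$ has mean at most $\chi_i$. The dual statement holds for the maximiser. A play decomposes into cycles and fewer than $d$ other rounds. Hence all entries of the vector
\[
\varepsilon(n):=\Psi^n(\xi)-n\chi
\]
have absolute value at most $2dN$.

The entry $\varepsilon_i(n+1)$ is a minimum of maxima of the terms
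\[
\varepsilon_j(n)+\kappa-\chi_i+n(\chi_j-\chi_i).
\]
Let $n>6dN\cdot d!$. Then such a term is above $2dN$ if $\chi_j>\chi_i$, and below $-2dN$ if $\chi_j<\chi_i$. Since $|\varepsilon_i(n+1)|\leq2dN$, we can delete the maxima containing a term of the first kind, and then delete the terms of the second kind. No minimum or remaining maximum becomes empty. The terms that remain do not involve $n$ explicitly. Thus $\varepsilon(n+1)=\Psi'(\varepsilon(n))$ for all these $n$, with a single min-max map $\Psi'$.

The sequence $\varepsilon(n)$ takes at most $(4dN\cdot d!+1)^d$ values. It is therefore periodic from $(2N)^e$ onwards, for some $e$ depending only on $d$. By \cite{Sine}, its period divides a number $q$ depending only on $d$. The difference in the statement then equals $q\chi$.
\end{proof}

\begin{lemma}\label{lem:two}
If $a=b=1$, the trees of height at most $h$ have at most $2^{2^{2^{O(h+1)}}}$ profiles, where the constant depends on $\varphi$.
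\end{lemma}

\begin{proof}
Write a clock mapping as a pair $(i,j)$, where $i$ is Eloise's value and $j$ is Abelard's. For a state $v$, define the \emph{thresholds}
\[
g_\psi(j):=\min\{i\mid v\in[\psi]_{(i,j)}\}\in\N\cup\{\infty\},
\]
with $\min\emptyset=\infty$. By Proposition~\ref{prop:rec}, they are nondecreasing in $j$ and determine the profile of $v$.

\smallskip\noindent\emph{A recurrence for the thresholds.}
Call literals and formulae of the form $\Diamond\theta$ or $\Box\theta$ \emph{inputs}. The threshold of a literal is constantly $0$ or $\infty$. The threshold of $\Diamond\theta$ (of $\Box\theta$) is the minimum (the maximum) of the thresholds of $\theta$ at the successors, where an empty maximum is $0$. Disjunction and conjunction give minima and maxima, and
\[
g_X(j)=g_{\rf(X)}(j),\qquad g_{\mu X\theta}(j)=g_\theta(j)+1,\qquad g_{\nu X\theta}(j)=g_\theta(j-1),
\]
where $g_\theta(-1):=0$.

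Consider the graph of the moves of the game on $\subf(\varphi)$, with inputs and $\nu$-formulae made terminal. A \emph{selection} keeps one outgoing edge of each disjunction. It is \emph{good} for $\psi$ if no cycle is then reachable from $\psi$. We claim that
\begin{equation}\label{eq:minmax}
g_\psi(j)=\min_{\sigma}\max_{\pi}\bigl(n_\pi+g_{\mathrm{end}(\pi)}(j)\bigr).
\end{equation}
Here $\sigma$ ranges over the selections good for $\psi$, and $\pi$ ranges over the paths under $\sigma$ from $\psi$ to a terminal node $\mathrm{end}(\pi)$. The number $n_\pi\leq D$ counts the $\mu$-formulae on $\pi$.

The inequality $\leq$ holds for each good selection, by induction along its acyclic graph. For the converse, assume that $g_\psi(j)$ is finite, and always select a disjunct with the smaller threshold at $j$. Thresholds then do not increase along edges, and they drop by one after each $\mu$-formula. Every cycle contains a $\mu$-formula, so this selection is good for $\psi$, and it gives the inequality $\geq$.

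Let $G(j)$ be the vector of all thresholds at $v$, and let $U(j)$ be the vector of the thresholds of the inputs. By (\ref{eq:minmax}),
\begin{equation}\label{eq:step}
G(j)=F\bigl(G(j-1),U(j)\bigr),
\end{equation}
where each coordinate of $F$ is a possibly empty minimum of maxima of arguments increased by constants from $\{0,\dots,D\}$. Induction on $j+h$ now shows that, at the root of a tree of height at most $h$,
\begin{equation}\label{eq:linear}
g_\psi(j)=\infty\quad\text{or}\quad g_\psi(j)\leq D(j+h+1).
\end{equation}

\smallskip\noindent\emph{Periodicity.}
Call a nondecreasing sequence $g$ \emph{$(T,P)$-regular} if there is a \emph{slope} $\lambda\in\N$ such that $g(j+P)=g(j)+\lambda$ for all $j\geq T$. Such a sequence is either finite everywhere or infinite from $T$ onwards. In the finite case, (\ref{eq:linear}) gives $\lambda\leq DP$ for thresholds.

Suppose that all thresholds of trees of height less than $h$ are $(T,P)$-regular. For $h=0$ we take $T=0$ and $P=1$. Let $v$ be the root of a tree of height at most $h$, and put $B=D(T+P+h+1)$. The finite thresholds of the successors of $v$ have values in $[0,B]$ on the interval $[T,T+P)$. Hence, from $T_1:=T+BP$ onwards, a finite sequence with a smaller slope is never above one with a larger slope. It follows that all coordinates of $U$ are $(T_1,P)$-regular.

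The set of infinite coordinates of $G(j)$ grows with $j$. For $j\geq T_1$, it is by (\ref{eq:step}) a fixed function of the corresponding set for $j-1$. It is thus constant from $T_2:=T_1+D$ onwards. From now on we discard the infinite coordinates of $G$ and $U$, together with the maxima in which they occur.

Fix $j_0\in[T_2,T_2+P)$, and let $j=j_0+nP$. For $1\leq s\leq P$, the vector $U(j+s)-U(j)$ is independent of $n$ and has entries in $[0,DP]$. Applying (\ref{eq:step}) $P$ times and using distributivity, we get
\[
\bigl(G(j+P),U(j+P)\bigr)=\Psi\bigl(G(j),U(j)\bigr)
\]
for a min-max map $\Psi$ independent of $n$. Its dimension is at most $2D$, and its constants are integers in $[0,2DP]$. By (\ref{eq:linear}), Lemma~\ref{lem:minmax} applies to the vector $(G(j_0),U(j_0))$ with $N=2D(T_2+P+h+1)$. We can choose $q$ and $e$ to work for all dimensions up to $2D$.

Thus, from $T':=T_2+((2N)^e+1)P$ onwards, the difference $g_\psi(j+qP)-g_\psi(j)$ of a finite threshold depends only on $j$ modulo $P$. Since $g_\psi$ is nondecreasing, the difference is the same for all residues. Hence all thresholds at $v$ are $(T',qP)$-regular.

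\smallskip\noindent\emph{Counting.}
Both $T'$ and $qP$ are bounded by a polynomial in $T+P+h$ that depends only on $D$. By induction, the thresholds of all trees of height at most $h$ are $(T_h,P_h)$-regular for numbers with $T_h+P_h\leq2^{2^{O(h+1)}}$. A regular sequence is determined by its values up to $T_h+P_h$. By (\ref{eq:linear}), the number of profiles is therefore at most
\[
\bigl(D(T_h+P_h+h+1)+2\bigr)^{D(T_h+P_h+1)},
\]
which is within the claimed bound.
\end{proof}

\subsection{The Classification of Patterns}

Let $\K_0$ be the class of pointed models $(\M,w)$ in which some successor of $w$ satisfies $p$ and has two successors that are not bisimilar. This class is bisimulation-invariant and in PTime.

\begin{theorem}\label{thm:lower}
Suppose that $a=0$, or $b=0$, or $a=b=1$. For every $(a,b)$-sentence $\varphi$ there are $(\M,w)\in\K_0$ and $(\M',w)\notin\K_0$ such that $\card(\M)=\card(\M')$, $\|\M,w\|=\|\M',w\|$, and
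\[
\M,w\Vdash_\Gamma\varphi\quad\text{iff}\quad\M',w\Vdash_\Gamma\varphi\qquad\text{for all }\Gamma\in\N.
\]
Hence $\varphi$ does not define $\K_0$ under any finite clock bound that depends only on $\varphi$, $\card(\M)$ and $\|\M,w\|$.
\end{theorem}

\begin{proof}
For large $h$, the number $n_h$ exceeds the bounds of Lemmas~\ref{lem:onesided} and~\ref{lem:two}. So there are two disjoint trees whose roots $t$ and $t'$ have the same profile but are not bisimilar. Add three states $w$, $v$ and $v'$, and make $p$ true at $v$ only. The model $\M$ has edges from $w$ to $v$ and $v'$, and from each of $v$ and $v'$ to both $t$ and $t'$. The model $\M'$ is obtained by deleting the edge from $v$ to $t'$.

Then $(\M,w)\in\K_0$ and $(\M',w)\notin\K_0$. Both quotients have exactly $\|\M,v'\|+2$ states, because $v$ is the only state satisfying $p$ and $w$ is its only predecessor. The successors of $v$ have the same set of profiles in the two models. Hence $v$, and then also $w$, has the same profile in both.
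\end{proof}

By Example~\ref{ex:simple}, the theorem covers the simple semantics of \cite{HKR} with such finite bounds.

\begin{corollary}
The classes of finite pointed models definable with the pattern $(a,b)$ are exactly the bisimulation-invariant classes in PTime if and only if $a\geq1$, $b\geq1$ and $a+b\geq3$.
\end{corollary}

\begin{proof}
The condition is necessary by Theorem~\ref{thm:lower}. If it holds, the pattern contains $(2,1)$ or $(1,2)$, and the remaining clocks can be left unused. The pattern $(2,1)$ defines all the required classes by Corollary~\ref{cor:capture}. So does $(1,2)$, by applying that corollary to the complement and taking the dual sentence. No other classes are definable, by Proposition~\ref{prop:upper}.
\end{proof}

\section{Conclusion and Future Directions}

We have determined which patterns of shared persistent clocks capture bisimulation-invariant PTime on finite models. The simple semantics of \cite{HKR} falls short, and one further clock is enough once clocks are lowered on every visit to an operator.

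Several clocking schemes lie outside this classification. Our construction uses the sharing of clocks in an essential way, so it does not apply to the variant suggested in \cite{HKR} in which each occurrence of an operator has a persistent clock of its own. Nor have we treated infinite initial values, or patterns in which some clocks are reset and others race. For the latter, it would be interesting to find the minimal patterns that capture bisimulation-invariant PTime. Finally, Theorem~\ref{thm:lower} does not settle whether two clocks with polynomial bounds can express every property of the standard $\mu$-calculus on finite models.

\end{document}
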